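# Lois a priori fixes et aléatoires pour les courbes principales en ligne

Claude

*Autonomous unpublished manuscript*

*(Fixed and random priors for online principal curves)*

**Résumé.** Pour toute perte bornée présentant un saut de dualité, nous déterminons à un facteur constant près le meilleur regret d'un algorithme quasi-bayésien à loi a priori fixe et à température constante. Pour les courbes de longueur bornée dans une boule de dimension fixée $d\ge2$, il vaut $T^{3/5}$ à un facteur logarithmique près. Avec une loi a priori aléatoire convenable et sans correction de variance, le même algorithme atteint la vitesse minimax $\sqrt T$. Lorsque la dimension dépasse un multiple de $T^2$, toute loi a priori indépendante des données donne un regret linéaire.

**Mots-clés.** Borne de regret, Chaînage, Courbes principales en ligne, Loi a priori aléatoire.

**Abstract.** We ask how small the regret of a Gibbs quasi-posterior can be made by the choice of its prior and of a constant temperature. For every bounded loss with a duality gap, we determine the best regret over fixed priors up to a constant factor. For curves of bounded length in a ball of fixed dimension $d\ge2$, it is $T^{3/5}$ after $T$ observations, up to a logarithmic factor. If a suitable prior is drawn at random before the data arrive, and the usual variance correction is dropped, the same algorithm satisfies a chaining bound. For curves it then attains the minimax rate $\sqrt T$. Once the dimension exceeds a constant times $T^2$, every data-independent prior has linear regret, although the problem remains learnable.

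**Keywords.** Chaining, Online principal curves, Random prior, Regret bound.

## 1 Introduction

The first principal component summarizes a cloud of points by a straight line. Hastie and Stuetzle [1] replaced this line by a curve. Kégl, Krzyżak, Linder and Zeger [2] then defined a principal curve as a minimizer of the mean squared distance to the data among all curves of length at most $L$.

Li, Guedj and Loustau [3] brought the second definition to individual sequences. They sample a polygonal line from a Gibbs quasi-posterior carrying the variance correction of Audibert [4]. For some prior and temperature, their regret against lines with $k$ segments on a given lattice is of order $\sqrt{kT}$. Guedj and Li [5] obtain related bounds by perturbing the loss of each line independently. The principal curve of [2], however, is tied neither to a lattice nor to a number of segments.

How well can a quasi-posterior compete with that curve, if the prior is chosen as well as possible? The question arises for any non-convex loss. For a constant temperature, our answer has three parts.

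1. For any bounded loss with a duality gap, the best regret of a fixed prior is given, up to a constant, by an entropy at a single scale (Theorem 1). For principal curves in fixed dimension, the resulting exponent is exactly $3/5$ (Theorem 3).
2. A random prior, used without the variance correction, exploits all scales at once (Theorem 2). For principal curves in fixed dimension it attains the minimax exponent $1/2$. Neither of the two changes is sufficient alone.
3. In high dimension, no data-independent prior gives sublinear regret for principal curves, whereas another algorithm does (Theorem 4).

Lower bounds for exponential weights are known for finitely many experts [6, 7], and limits of PAC-Bayesian generalization bounds are known in the batch setting [8]. We know of no earlier characterization that is uniform over priors on a general class.

Chaining regret bounds are not new [9, 10, 11, 12], and the rate $\sqrt T$ for curves in fixed dimension can be deduced from them. Those methods are non-constructive or use a hierarchy of aggregation rules with several temperatures, as does [13] in the batch setting. Here a single quasi-posterior suffices. Our proof builds on perturbed leaders [14, 15, 16] and on the isolation argument of [17]. Attaching noise to groups of actions is also the idea behind nested logit models [18].

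## 2 Notation

A learning problem consists of a measurable space $\mathcal F$, a set $\mathcal X$, and a loss $\ell:\mathcal F\times\mathcal X\to[0,1]$ that is measurable in its first argument. For a sequence $x_1,\dots,x_T$, put
$$\Lambda_t(\mathbf f)=\sum_{s\le t}\ell(\mathbf f,x_s),\qquad \Lambda^*=\inf_{\mathcal F}\Lambda_T,\qquad D=\Lambda_T-\Lambda^*.$$

In the *principal curve problem*, $d\ge2$ and $\mathcal X$ is the centered ball of radius $1/2$ in $\mathbb R^d$. Other radii follow by scaling. The class $\mathcal F=\mathcal F_L$ consists of all curves in this ball of length at most $L>0$, and
$$\ell(\mathbf f,x)=\inf_s|\mathbf f(s)-x|_2^2 .$$
Projecting a curve onto the ball increases neither its length nor its losses. The comparison with $\mathcal F_L$ is therefore a comparison with all curves of length at most $L$.

A *random prior* is a random probability measure on $\mathcal F$. Its law $\Pi$ may depend on $T$ but not on the data. The prior is *fixed* if it is deterministic.

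**Algorithm 1** The quasi-Bayesian forecaster

1. **Input**: $\Pi$, $\lambda>0$, $\kappa\in\{0,1\}$.
2. **Initialization**: draw $\pi\sim\Pi$ and set $S_0\equiv0$.
3. **For** $t=1,\dots,T$: draw $\hat{\mathbf f}_t$ from $\mathrm d\hat\rho_t\propto e^{-\lambda S_{t-1}}\mathrm d\pi$, observe $x_t$, and set
$$S_t(\mathbf f)=S_{t-1}(\mathbf f)+\ell(\mathbf f,x_t)+\frac{\kappa\lambda}2\big(\ell(\mathbf f,x_t)-\ell(\hat{\mathbf f}_t,x_t)\big)^2 .$$

With a fixed prior, $\kappa=1$ gives the algorithm of [3] and $\kappa=0$ gives exponential weights. The *regret* of a forecaster is the supremum of $\sum_t\mathbb E\,\ell(\hat{\mathbf f}_t,x_t)-\Lambda^*$ over deterministic sequences. Let $\mathcal R_T^{\rm fix}(\kappa)$ be the infimum of the regret of Algorithm 1 over $\lambda$ and fixed priors. Let $\mathcal R_T^{\rm rand}(\kappa)$ be the infimum over $\lambda$ and random priors.

The problem has a *duality gap* if, for some $z_1,\dots,z_N\in\mathcal X$ and $\gamma>0$,
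$$\inf_{\mathbf f}\max_i\ell(\mathbf f,z_i)\ge v+\gamma,\qquad\text{where } v=\max_\mu\inf_{\mathbf f}\sum_i\mu_i\ell(\mathbf f,z_i) \tag{G}$$
and $\mu$ ranges over probability vectors. This is a form of non-convexity: it forces linear regret on every deterministic forecaster.

Finally, define
$$H_T(\varepsilon)=\inf_\pi\sup_{x_1,\dots,x_T}\log\frac1{\pi(D\le\varepsilon T)},\qquad M_T=\inf_{\varepsilon>0}\Big\{\varepsilon T+\sqrt{T(1+H_T(\varepsilon))}\Big\}.$$
Note that $\sqrt T\le M_T\le2T$.

## 3 Regret bounds of the algorithm

We begin with the general characterization.

**Theorem 1.** *For every problem satisfying (G), there is $c>0$ such that, for all large $T$,*
$$cM_T\le\mathcal R^{\rm fix}_T(0)\le2M_T,\qquad cM_T\le\mathcal R^{\rm rand}_T(1)\le\mathcal R^{\rm fix}_T(1)\le2M_T .$$

The upper bounds are the usual PAC-Bayesian ones. The theorem shows that no choice of fixed prior and no sharper analysis can improve their order.

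The one case left out, $\mathcal R_T^{\rm rand}(0)$, behaves differently. For $1\le j\le J$, let $\mathcal A_j$ be a finite partition of $\mathcal F$ into cells of diameter at most $2^{-j}$ for the distance $\sup_x|\ell(\mathbf f,x)-\ell(\mathbf g,x)|$. Let $A_j(\mathbf f)$ be the cell containing $\mathbf f$. Choose weights $h(A)\ge1$ with $\sum_{A\in\mathcal A_j}e^{-h(A)}\le1$ for each $j$.

**Theorem 2.** *Given such partitions and any $\lambda>0$, there is a random prior for which Algorithm 1 with $\kappa=0$ has regret at most*
$$6\sqrt T\,\max_{\mathbf f}\sum_{j=1}^J2^{-j}\sqrt{h(A_j(\mathbf f))}+2^{1-J}T+\frac{\log|\mathcal A_J|}\lambda .$$

With $h=1+\log|\mathcal A_j|$, the sum is Dudley's entropy sum. The temperature needs no tuning, since any large $\lambda$ will do.

For example, let $\mathcal F$ be a compact metric space with metric entropy of order $\varepsilon^{-p}$, where $0<p<2$. Let the losses be all 1-Lipschitz functions into $[0,1]$. Truncated distances to two points give (G), and truncated distances to the points of a packing show that $H_T(\varepsilon)\asymp\varepsilon^{-p}$. The best fixed prior thus has regret of order $T^{(p+1)/(p+2)}$, while a random prior achieves $O(\sqrt T)$.

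For curves, the random prior can be made local. Put $J=\lceil\frac12\log_2T\rceil$. Let $\mathcal Q_j$ be the set of cubes meeting the ball in a grid of half-open cubes of diameter $2^{-j-1}$. Attach independent standard exponential variables $\xi_Q$ to the cubes. On a finite set $\mathcal G\subset\mathcal F_L$, define
$$\pi(\mathbf f)\propto e^{\lambda Z(\mathbf f)},\qquad Z(\mathbf f)=\sqrt{\frac T{1+L}}\ \sum_{j=1}^J2^{-3j/2}\sum_{Q\in\mathcal Q_j:\ Q\cap\mathbf f\ne\emptyset}\xi_Q . \tag{1}$$

**Theorem 3.** *Consider the principal curve problem with fixed $d\ge2$ and $L>0$. The following hold for all large $T$, with $c,C>0$ depending only on $d$ and $L$.*

*(i) Each of $\mathcal R^{\rm fix}_T(0)$, $\mathcal R^{\rm fix}_T(1)$ and $\mathcal R^{\rm rand}_T(1)$ lies between $cT^{3/5}$ and $CT^{3/5}(\log T)^{2/5}$.*

*(ii) With the prior (1) and $\kappa=0$, every sequence satisfies*
$$\sum_{t=1}^T\mathbb E\,\ell(\hat{\mathbf f}_t,x_t)\le\min_{\mathcal G}\Lambda_T+C_d\sqrt{(1+L)T}+\frac{\log|\mathcal G|}\lambda ,$$
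*where $C_d$ depends only on $d$. Consequently $\mathcal R_T^{\rm rand}(0)\le C\sqrt T$.*

*(iii) Every forecaster with values in $\mathcal F_L$ has regret at least $c\sqrt T$.*

In (ii), $\mathcal G$ may be the set of lattice polygonal lines of [3]. For large $\lambda$, the bound involves neither the mesh nor the number of segments. Letting $\lambda\to\infty$ gives a forecaster that minimizes $\Lambda_{t-1}-Z$. It uses $O(T^{d/2})$ random weights and one penalized batch fit per round. We make no claim on the cost of this fit or on the mixing of MCMC.

The variables $\xi_Q$ must not be learned. Updating them as hyperparameters would amount to using the fixed prior $\mathbb E\pi$, to which (i) applies.

Our last result shows where random priors stop helping.

**Theorem 4.** *Consider the principal curve problem. There are $c,C>0$, depending only on $L$, such that the following hold for $T\ge C$.*

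*(i) If $d\ge CT^2$, then $\mathcal R_T^{\rm rand}(\kappa)\ge cT$ for both values of $\kappa$.*

*(ii) For every $d$, some forecaster with values in $\mathcal F_L$ has regret at most $CT^{4/5}(\log T)^{1/5}$.*

Part (ii) serves only to establish the separation, and its exponent is not optimized. Our lower bounds for Algorithm 1 do not cover temperatures that vary with time.

## 4 Proofs

### 4.1 The free energy

Write $\hat\ell_t=\ell(\hat{\mathbf f}_t,x_t)$ and $\bar\lambda=\min(\lambda,1)$. Let $\bar\ell_t$ and $V_t$ be the mean and variance of $\ell(\cdot,x_t)$ under $\hat\rho_t$. Let $r$ be the regret of the algorithm under study. Define
$$F_t=-\frac1\lambda\log\int e^{-\lambda S_t}\mathrm d\pi,\qquad \Phi_\lambda(\pi)=-\frac1\lambda\log\int e^{-\lambda D}\mathrm d\pi,$$
and the mixability gap [19]
$$\delta_t=\bar\ell_t+\frac1\lambda\log\int e^{-\lambda\ell(\cdot,x_t)}\mathrm d\hat\rho_t .$$
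The quantity $\Phi_\lambda(\pi)$ is nonnegative and nonincreasing in $\lambda$. Moreover,
$$\bar\lambda V_t/3\le\delta_t\le\lambda/8. \tag{2}$$
The upper bound is Hoeffding's lemma. For $\lambda\le1$, the lower bound follows from $e^y\ge1+y+y^2/e$ for $y\ge-1$, from $\log(1+w)\ge w/(1+w)$, and from $V_t\le1/4$. It extends to $\lambda>1$ because the gap of a given distribution increases with $\lambda$.

The correction term is nonnegative, so $F_t-F_{t-1}\ge\bar\ell_t-\delta_t$, with equality if $\kappa=0$. In that case
$$\sum_t\bar\ell_t-\Lambda^*=\sum_t\delta_t+\Phi_\lambda(\pi). \tag{3}$$
For both values of $\kappa$, Jensen's inequality gives
$$\mathbb E(F_t-F_{t-1})\le\mathbb E(\bar\ell_t+\kappa\lambda V_t). \tag{4}$$
Let $\bar\pi=\mathbb E\pi$. Since $F_T\ge\Lambda^*+\Phi_\lambda(\pi)$ and $\Phi_\lambda$ is convex in $\pi$, every sequence satisfies
$$\Phi_\lambda(\bar\pi)\le r+\kappa\lambda T. \tag{5}$$

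### 4.2 Proof of Theorem 1

The main step is to show that a small regret forces a small $\lambda$. The reason differs for the two values of $\kappa$.

**Lemma 1.** *Under (G), if $\kappa=0$ and the prior is fixed, then $r\ge\gamma^3\bar\lambda T/(48N)$.*

*Proof.* The measure $\hat\rho_t$ is a deterministic function of the past observations, so we may construct a deterministic sequence recursively. If some $\ell(\cdot,z_i)$ has variance at least $\gamma^2/(4N)$ under $\hat\rho_t$, take $x_t=z_i$. Otherwise,
$$\int\max_i\Big|\ell(\cdot,z_i)-\int\ell(\cdot,z_i)\,\mathrm d\hat\rho_t\Big|\,\mathrm d\hat\rho_t\le\gamma/2 .$$
By (G), some $z_i$ then has mean loss at least $v+\gamma/2$, and we take it as $x_t$.

Let $n$ count the rounds of the first kind. By (2) and (3), $r\ge n\bar\lambda\gamma^2/(12N)$. Since $\Lambda^*\le vT$, we also have $r\ge\gamma T/2-n$. Use the first bound if $n\ge\gamma T/4$, and the second otherwise. ∎

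**Lemma 2.** *Under (G), if $\kappa=1$, then $r+1\ge c\bar\lambda T$ for all large $T$, uniformly over $\lambda$ and random priors.*

*Proof.* The correction penalizes disagreement with past predictions. We use a sequence on which such disagreement is necessary.

Subtracting $\inf_{\mathbf f}\ell(\mathbf f,x)$ from the loss changes neither the algorithm nor the regret, so assume that these infima vanish. By (G), $\inf_{\mathbf f}\sum_i\ell(\mathbf f,z_i)\ge\gamma$. Choose a minimal subset on which this infimum is positive and relabel it $z_1,\dots,z_m$. Put
$$A=\sum_{i<m}\ell(\cdot,z_i),\qquad y=\ell(\cdot,z_m).$$
Then $m\ge2$, $\inf A=\inf y=0$, and $A+y\ge a$ for some $a\in(0,1]$.

Let $n=\lfloor aT/(8m)\rfloor$. The first phase makes $n$ passes through $z_1,\dots,z_{m-1}$ and lasts $T_1=(m-1)n$ rounds. The second phase repeats $z_m$ for $T_2=T-T_1$ rounds. Let $\hat\Lambda_1,\hat\Lambda_2$ be the losses of the algorithm in the two phases. Continuing the first phase until time $T$ would give a sequence with optimal loss zero. Hence
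$$\mathbb E\hat\Lambda_1\le r,\qquad\mathbb E\hat\Lambda_2\le\Lambda^*+r .$$

We have $\Lambda^*\le aT/8$. If $A(\mathbf f)\le a/2$, then $\Lambda_T(\mathbf f)\ge aT_2/2\ge\Lambda^*+aT/4$. Otherwise $\sum_{t\le T_1}\ell(\mathbf f,x_t)^2\ge na^2/(4m)$. We also have $\frac\lambda2(\ell-\hat\ell_t)^2\ge\frac{\bar\lambda}2\ell^2-\hat\ell_t$ for $\ell\in[0,1]$. Thus, for some $c_1>0$ and every $\mathbf f$,
$$S_{T_1}(\mathbf f)+T_2\,y(\mathbf f)\ge\Lambda^*+c_1\bar\lambda T-\hat\Lambda_1 .$$
Let $\nu$ be the law of $y$ under $\hat\rho_{T_1+1}$, and put $\Psi=-\frac1\lambda\log\int e^{-\lambda T_2y}\mathrm d\nu$. It follows that
$$\mathbb EF_{T_1}+\mathbb E\Psi\ge\Lambda^*+c_1\bar\lambda T-r. \tag{6}$$
We now bound the left side from above.

*Case $\lambda\le1/2$.* By (4) and $V_t\le\bar\ell_t$, we have $\mathbb EF_{T_1}\le2r$. In the second phase, each update multiplies the law of $y$ by
$$w(y)=\exp\big(-\lambda y-\tfrac{\lambda^2}2(y-\hat\ell_t)^2\big)$$
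and renormalizes. On $[0,1]$ we have $w\le1$ and $w'\le-\lambda/4$. The mean of $y$ therefore changes by $\operatorname{Cov}(y,w)/\int w\,\mathrm d\hat\rho_t\le-\lambda V_t/4$. This mean stays in $[0,1]$, so $\lambda\sum_{t>T_1}V_t\le4$. By (4),
$$\mathbb E\Psi\le\mathbb E(F_T-F_{T_1})\le\Lambda^*+r+4 .$$
Now (6) gives $c_1\lambda T\le4r+4$.

*Case $\lambda>1/2$, first phase.* Split $\mathcal F$ according to the value of $Y=\lfloor\lambda\ell(\cdot,x_t)\rfloor$. On the part containing $\hat{\mathbf f}_t$, the correction is at most $(\ell+\hat\ell_t)/2$. Restrict the integral defining $F_t-F_{t-1}$ to that part and apply Jensen's inequality. The conditional mean of $F_t-F_{t-1}$ is then at most $2\bar\ell_t+\operatorname{Ent}(Y)/\lambda$, where $\operatorname{Ent}$ denotes Shannon entropy under $\hat\rho_t$.

A nonnegative integer variable of mean at most $b$ has entropy at most $\log(1+b)+b\log(1+1/b)\le2\sqrt b$. Taking $b=\lambda\bar\ell_t$ bounds the conditional mean by $5\bar\ell_t^{1/2}$. By Cauchy–Schwarz, $\mathbb EF_{T_1}\le5\sqrt{Tr}$.

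*Case $\lambda>1/2$, second phase.* Let $\hat y_1,\dots,\hat y_{T_2}$ be the sampled losses, and put $\eta=1/(\lambda\sqrt T)$. Track their rounded running minimum:
$$b_0=\eta\lceil1/\eta\rceil,\qquad b_s=\min\big(b_{s-1},\eta\lceil\hat y_s/\eta\rceil\big).$$
Let $W_s$ be the mass of the measure $\mathbf 1_{y\le b_s}e^{-\lambda sy}\nu(\mathrm dy)$, let $\nu_s$ be its normalization, and put $q_s=\nu_s(y\le b_{s+1})$. Then $W_0=1$ and $W_{s+1}\ge e^{-\lambda b_{s+1}}q_sW_s$. Hence
$$\Psi\le-\frac1\lambda\log W_{T_2}\le\hat\Lambda_2+T\eta+\frac1\lambda\sum_{s<T_2}\log\frac1{q_s}. \tag{7}$$

Given the past, the law of $\hat y_{s+1}$ is proportional to $g(y)e^{-\lambda sy}\nu(\mathrm dy)$, where $g(y)=\exp(-\frac{\lambda^2}2\sum_{u\le s}(y-\hat y_u)^2)$. All past samples exceed $b_s-\eta$. For $y'\le y\le b_s$, this gives $(y-\hat y_u)^2\le(y'-\hat y_u)^2+\eta^2$, and so $g(y')\le e^{1/2}g(y)$.

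Let $p\le1/2$, and let $b$ be the largest multiple of $\eta$ with $\nu_s(y\le b)\le p$. The event $q_s\le p$ forces $\hat y_{s+1}\le b$. Comparing $[0,b]$ with $(b,b_s]$ bounds its conditional probability by $e^{1/2}p/(1-p)\le4p$. Consequently $\mathbb E\big(\log\frac1{Tq_s}\big)_+\le4/T$.

Also, $q_s=1$ unless $b_{s+1}<b_s$, which happens at most $\lambda\sqrt T+1$ times. The sum in (7) thus has mean at most $(\lambda\sqrt T+1)\log T+4$. This proves $\mathbb E\Psi\le\Lambda^*+r+C\sqrt T\log T$ with an absolute constant $C$. By (6),
$$c_1T/2\le2r+5\sqrt{Tr}+C\sqrt T\log T,$$
so $r\ge cT$ for large $T$. ∎

*Lower bounds of Theorem 1.* If $\lambda\ge1$, the lemmas and $M_T\le2T$ suffice. Otherwise, the lemmas and (5) give $r'=C(r+1)\ge1$ such that $\lambda\le r'/T$ and $\Phi_\lambda(\bar\pi)\le r'$ for all sequences. By monotonicity, $\Phi_{r'/T}(\bar\pi)\le r'$.

Put $u=r'^2/T$. Markov's inequality for $1-e^{-r'D/T}$ gives
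$$\bar\pi(D>s)\le\frac{1-e^{-u}}{1-e^{-r's/T}}\qquad(s>0). \tag{8}$$
With $s=2r'$, this yields $H_T(2r'/T)\le\log(1+e^u)\le1+u$.

By (G), each $\mathbf f$ has $D(\mathbf f)\ge\gamma T$ on one of the $N$ constant sequences $z_i,\dots,z_i$. One of these sequences therefore has $\bar\pi(D>\gamma T/2)\ge1/N$, and (8) gives $u\ge(1-e^{-\gamma/2})/N$. We conclude that
$$M_T\le2r'+\sqrt{T(2+u)}\le C'(r+1).$$
Since $M_T\ge\sqrt T$, the lower bounds follow. Their constants, and the threshold on $T$, depend only on $N$, $\gamma$ and $a$.

*Upper bounds of Theorem 1.* By (2),
$$\sum_t\bar\ell_t\le F_T+\lambda T/8\le\Lambda^*+\Phi_\lambda(\pi)+5\lambda T/8 .$$
If $H_T(\varepsilon)$ is finite, some fixed prior satisfies $\Phi_\lambda(\pi)\le\varepsilon T+(1+H_T(\varepsilon))/\lambda$ for all sequences. Take $\lambda=\sqrt{(1+H_T(\varepsilon))/T}$. ∎

### 4.3 Proof of Theorem 2

We prove a lemma that also covers the prior (1). Let $\mathcal G$ be finite. For $j\le J$, let $\mathcal A_j$ be a finite indexed family of subsets of $\mathcal G$, which may overlap. Suppose that each triple $(\mathbf f,x,j)$ is assigned a member $A_j(\mathbf f,x)\in\mathcal A_j$ containing $\mathbf f$, such that
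$$\ell(\mathbf g,x)\le\ell(\mathbf f,x)+2^{-j}\quad\text{for all }\mathbf g\in A_j(\mathbf f,x). \tag{9}$$
Give each member $A$ of each family a scale $\sigma_A>0$ and an independent standard exponential variable $\xi_A$. For a deterministic function $Z_0$, set
$$Z(\mathbf f)=Z_0(\mathbf f)+\sum_{A\ni\mathbf f}\sigma_A\xi_A .$$

**Lemma 3.** *With $\pi\propto e^{\lambda Z}$ on $\mathcal G$ and $\kappa=0$, every $\mathbf f^*\in\mathcal G$ satisfies*
$$\sum_t\mathbb E\hat\ell_t-\Lambda_T(\mathbf f^*)\le\mathbb E\big[\max Z-Z(\mathbf f^*)\big]+4T\sup_{\mathbf f,x}\sum_{j=1}^J\frac{4^{-j}}{\sigma_{A_j(\mathbf f,x)}}+2^{-J}T+\frac{\log|\mathcal G|}\lambda .$$

*Proof.* Let $(G_{\mathbf f})$ be independent standard Gumbel variables, centered so that $\mathbb E\max G=\log|\mathcal G|$. Put $Z'=Z+G/\lambda$. The almost surely unique minimizer $\mathbf f_t$ of $\Lambda_{t-1}-Z'$ has the same law as $\hat{\mathbf f}_t$. Summing the inequalities
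$$\ell(\mathbf f_{t+1},x_t)\le\min(\Lambda_t-Z')-\min(\Lambda_{t-1}-Z')$$
gives
$$\sum_t\ell(\mathbf f_{t+1},x_t)\le\Lambda_T(\mathbf f^*)+\max Z'-Z'(\mathbf f^*).$$
It remains to bound the mean of $B=\ell(\mathbf f_t,x_t)-\ell(\mathbf f_{t+1},x_t)$.

Put $W=\Lambda_t-Z'$, so that $W(\mathbf f_t)-W(\mathbf f_{t+1})\le B$. For $A\in\mathcal A_j$, let $E_A$ be the event $A_j(\mathbf f_{t+1},x_t)=A$. If $E_A$ holds and $2^{-j}<B\le2^{1-j}$, then $\mathbf f_t\notin A$ by (9). Hence
$$0<\min_{\mathcal G\setminus A}W-\min_AW\le2^{1-j}. \tag{10}$$

Condition on all variables except $\xi_A$. The minimizer of $W$ on $A$ is then fixed, and the difference in (10) equals $\sigma_A(\xi_A-\theta)$ for a fixed $\theta$. Up to a null set, $E_A$ is either empty or equal to $\{\xi_A>\theta\}$. For every $\theta$ and every $s>0$,
$$\mathbb P(\xi_A\le\theta+s\mid\xi_A>\theta)\le s .$$
Therefore
$$\mathbb P(2^{-j}<B\le2^{1-j})\le\sum_{A\in\mathcal A_j}\mathbb P(E_A)\frac{2^{1-j}}{\sigma_A}.$$
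For each $j$, the events $E_A$ form a partition. Summing over $j$ gives
$$\mathbb EB\le2^{-J}+\mathbb E\sum_j\frac{4^{1-j}}{\sigma_{A_j(\mathbf f_{t+1},x_t)}},$$
and the lemma follows. ∎

To prove Theorem 2, let $\mathcal G$ contain one element of each cell of $\mathcal A_J$. Restricting the comparison to $\mathcal G$ costs at most $2^{-J}T$. The traces of the partitions on $\mathcal G$ satisfy (9). For $A\in\mathcal A_j$, take $\sigma_A=2^{-j}\sqrt{T/h(A)}$, and set $Z_0(\mathbf f)=-\sum_{A\ni\mathbf f}\sigma_Ah(A)$.

Let $\Gamma$ be the maximum appearing in the theorem. The second term in Lemma 3 is at most $4\Gamma\sqrt T$, and $-Z(\mathbf f^*)\le\Gamma\sqrt T$. Finally,
$$\mathbb E\max Z\le\sum_A\sigma_A\,\mathbb E(\xi_A-h(A))_+=\sum_A\sigma_Ae^{-h(A)}\le\sqrt T\sum_{j=1}^J2^{-j}\le\Gamma\sqrt T .$$
Adding these bounds proves the theorem. ∎

### 4.4 Proof of Theorem 3

We first verify (G).

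**Lemma 4.** *Let $z_1,\dots,z_N$ lie in the ball, with indices taken modulo $N$. Suppose that consecutive points are at distance $s=L/(N-2)$, and that all other pairs are at distance at least $1.4s$. Put $u_i=(z_{i+1}-z_i)/s$, and suppose that*
$$\sum_i|u_{i+1}-u_i|_2\le K,\qquad K\ge8,\qquad N>(K+2)^2 .$$
*Then any $N-1$ of the points lie on a curve of $\mathcal F_L$, and (G) holds with $\gamma=s^2\big((K+2)^{-2}-N^{-1}\big)$.*

*Proof.* Removing one point from the cycle leaves a polygonal line of length $L$. Its loss at the removed point is at most $s^2$. Removing the point of least weight shows that $v\le s^2/N$.

Suppose that a curve passes through points $z_i+e_i$ with all $|e_i|_2\le\eta<s/(K+2)$. Join these points in their order along the curve.

A step between nonconsecutive indices has length at least $1.4s-2\eta\ge s+2\eta$. Let $b$ be the number of such steps. A step between $i$ and $i+1$ has length at least $s+\langle u_i,e_{i+1}-e_i\rangle$. Steps of this second kind form at most $b+1$ runs. By summation by parts, their inner products total at least $-2\eta(b+1)-K\eta$.

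The curve therefore has length at least $(N-1)s-(K+2)\eta>L$. So every $\mathbf f\in\mathcal F_L$ has $\max_i\ell(\mathbf f,z_i)\ge s^2/(K+2)^2$. ∎

Such points exist in the plane for every $L$. Take a simple closed axis-parallel polygon in the disk, with rational vertices and length greater than $2L$. Subdivide it into sufficiently small equal steps, with every corner a subdivision point. This leaves $K$ unchanged. Then shrink it until the step equals $L/(N-2)$. Theorem 1 now reduces part (i) to estimating $M_T$.

*Lower bound in (i).* Let $L_0=\min(L,1)$ and $k\le T$. Place a row of $k$ adjacent planar squares of side $L_0/(3k)$ in the ball. Divide each square into $q^2$ equal subsquares, where $q=\lceil7e^4L/L_0\rceil$, and call their centers *sites*. Distinct sites are at distance at least $\eta=L_0/(3kq)$.

Choose one site uniformly and independently in each square, and let the sequence cycle through the chosen sites. The polygonal line through them has length at most $\sqrt5L_0/3\le L$, so $\Lambda^*=0$.

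A fixed $\mathbf f\in\mathcal F_L$ passes within $\eta/4$ of at most $1+2L/\eta\le e^{-4}kq^2$ sites. The number of chosen sites among these is a sum of independent Bernoulli variables, with mean at most $e^{-4}k$. By Chernoff's bound, it reaches $k/2$ with probability at most $(2e^{-3})^{k/2}\le e^{-k}$. Outside this event,
$$D(\mathbf f)\ge\frac k2\Big\lfloor\frac Tk\Big\rfloor\frac{\eta^2}{16}\ge\frac{T\eta^2}{64}.$$
By Fubini's theorem, $H_T(\varepsilon)\ge k$ for $\varepsilon<\eta^2/64$. Hence $M_T\ge\min(cT/k^2,\sqrt{kT})$. Take $k=\lceil T^{1/5}\rceil$.

*Upper bound in (i).* Fix a sequence and $k\ge2$. An optimal curve exists by the Arzelà–Ascoli theorem. Replace it by the polygonal line through the projections of the observations, which is also optimal. Insert vertices so that this line splits into $k$ arcs of equal length. Let $p_i$ be its vertices, $e_i=p_i-p_{i-1}\ne0$ its edges, and $p_{i(t)}$ the projection of $x_t$.

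For weights $w_l\ge0$, put $p_i(w)=p_0+\sum_{l\le i}w_le_l$. Require on each arc that
$$\sum w_le_l=\sum e_l,\qquad\sum w_l|e_l|_2=\sum|e_l|_2 .$$
These $k(d+1)$ equations define a compact polytope containing $w\equiv1$. On it, the length is unchanged and $|p_i(w)-p_i|_2\le2L/k$. Expanding the squares gives
$$\sum_t|x_t-p_{i(t)}(w)|_2^2\le\Lambda^*+\psi(w)+4TL^2/k^2,$$
where $\psi$ is affine and vanishes at $w\equiv1$. Some vertex of the polytope has $\psi\le0$, and a vertex has at most $k(d+1)$ nonzero coordinates.

So some polygonal line with at most $k(d+1)$ segments, of length at most $L$ and starting in the ball, has excess loss at most $4TL^2/k^2$. The set of such lines has a $k^{-2}$-net of log-cardinality at most $Ck\log k$. Project the net onto the ball and take the uniform prior on it. This gives $H_T(C/k^2)\le Ck\log k$. Take $k$ of order $(T/\log T)^{1/5}$.

*Proof of (ii).* Apply Lemma 3 to the sets $\{\mathbf f\in\mathcal G:\mathbf f\cap Q\ne\emptyset\}$, $Q\in\mathcal Q_j$, with scale $\sigma_j=2^{-3j/2}\sqrt{T/(1+L)}$ and $Z_0=0$. Assign to $(\mathbf f,x,j)$ the cube containing a point of $\mathbf f$ nearest to $x$. Any curve meeting that cube is at most $2^{-j-1}$ farther from $x$ than $\mathbf f$ is. All distances are at most one, so (9) holds. The second term of the lemma is at most $4\sqrt{(1+L)T}\sum_j2^{-j/2}$.

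To bound $\max Z$, let $a_j$ be the side of the cubes of $\mathcal Q_j$, and put $n=\lfloor L/a_j\rfloor+1$. Mark a curve at successive arclengths $a_j$. Every cube that it meets is equal or adjacent to a cube containing a mark, and successive marks lie in equal or adjacent cubes. The cubes it meets are thus contained in one of at most $|\mathcal Q_j|3^{dn}$ sets, each of size at most $3^dn$. Since $\mathbb Ee^{\xi_Q/2}=2$,
$$\mathbb E\max_{\mathbf f}\sum_{Q\in\mathcal Q_j:\ Q\cap\mathbf f\ne\emptyset}\xi_Q\le2\log\big(|\mathcal Q_j|\,3^{dn}\,2^{3^dn}\big)\le C_d(1+L)2^j .$$
Hence $\mathbb E\max Z\le C_d\sqrt{(1+L)T}\sum_j2^{-j/2}$. As $Z\ge0$ and $2^{-J}T\le\sqrt T$, the displayed bound of (ii) follows.

For the last assertion, let $\mathcal G$ be a finite $T^{-1/2}$-net of $\mathcal F_L$ in Hausdorff distance, and take $\lambda\ge\log|\mathcal G|/\sqrt T$.

*Proof of (iii).* The loss vectors $(\ell(\mathbf f,z_i))_{i\le N}$ on the points of Lemma 4 form a compact set. The concave function $\mu\mapsto\min_{\mathbf f}\sum_i\mu_i\ell(\mathbf f,z_i)$ vanishes on the boundary of the simplex and is positive inside. Its maximum $v$ is therefore attained at an interior point $\mu^*$.

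Suppose that the minimizing loss vector at $\mu^*$ were unique. It would then be the gradient of this function, so all its coordinates would equal $v$. This contradicts (G), so there are two distinct minimizing vectors.

Draw the observations independently from $\mu^*$. Every forecaster has mean loss at least $vT$. The cumulative losses of the two corresponding curves each have mean $vT$, and their difference is a nondegenerate centered random walk. By the central limit theorem, the smaller of the two has mean at most $vT-c\sqrt T$. ∎

### 4.5 Proof of Theorem 4

*Proof of (i).* Consider a constant sequence $x,\dots,x$, with $x$ uniform on the boundary sphere. A curve of $\mathcal F_L$ is covered by at most $8L+1$ balls of radius $1/8$. So $\ell(\mathbf f,x)\le1/64$ confines $x$ to that many caps of angular radius $\pi/6$, each of measure at most $e^{-3d/8}$. For large $d$, every fixed prior therefore has
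$$\pi(D\le T/64)\le e^{-d/4}\quad\text{on some sequence.} \tag{11}$$
Thus $M_T\ge T/64$ when $d\ge CT^2$. For the points of Lemma 4, one can take $m=N$ and $a=\gamma$ in Lemma 2. The constants of Theorem 1 then do not depend on $d$, which settles the case $\kappa=1$.

For $\kappa=0$ we need a symmetric configuration. Choose an integer $q$ for which the closed curve $\theta\mapsto\frac13(e^{\mathrm i\theta},e^{\mathrm iq\theta})$ in $\mathbb C^2\subset\mathbb R^d$ has length greater than $3L$. This curve is smooth and simple. For large $N$, its points at $\theta=2\pi i/N$ therefore satisfy Lemma 4 after shrinking. A rotation $O$ permutes these points $z_i$ cyclically. Put $\lambda_0=4N\log N/\gamma$.

If $\lambda\le\lambda_0$, then (5) and (11), applied to $\bar\pi$, give
$$r\ge\Phi_{\lambda_0}(\bar\pi)\ge-\frac1{\lambda_0}\log\big(e^{-d/4}+e^{-\lambda_0T/64}\big)\ge cT .$$

Now let $\lambda>\lambda_0$, and fix the realization of $\pi$. Draw $U$ uniformly from $SO(d)$, and let the sequence cycle through $Uz_1,\dots,Uz_N$. Let $\alpha(\mathbf f)$ and $\beta(\mathbf f)$ be the average and the minimum of the $N$ losses of $\mathbf f$, and put $\alpha^*=\inf\alpha\le v$. The largest of these losses is at most $\alpha+N(\alpha-\beta)$. By (G), every curve therefore satisfies
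$$(\alpha-\beta)+N(\alpha-\alpha^*)\ge\gamma/N. \tag{12}$$

Let $n=\lfloor T/N\rfloor$, and let $\rho_m$ be the quasi-posterior after $m$ complete passes. For $m<n$, put
$$\phi_i=-\frac1\lambda\log\int e^{-\lambda\ell(\cdot,Uz_i)}\mathrm d\rho_m .$$
Each $\phi_i$ is a difference of two free energies, so it is a $2T$-Lipschitz function of $U$ for the Hilbert–Schmidt norm. A $K$-Lipschitz function on $SO(d)$ has variance at most $C_0K^2/d$, with $C_0$ absolute [20, Chapter 5].

Replacing $U$ by $UO$ preserves $\rho_m$ and shifts $i$, so all the $\phi_i$ have the same mean. Also, $\sum_ie^{-\lambda\phi_i}\ge\exp(-\lambda\int\beta\,\mathrm d\rho_m)$ by Jensen's inequality. For $d\ge CT^2$ with $C$ large, these facts give
$$\mathbb E\phi_1\le\mathbb E\min_i\phi_i+2T\sqrt{\frac{C_0N}d}\le\mathbb E\int\beta\,\mathrm d\rho_m+\frac\gamma{2N}.$$
By the same symmetry, $\mathbb E\bar\ell_{mN+1}=\mathbb E\int\alpha\,\mathrm d\rho_m$. Hence
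$$\mathbb E\delta_{mN+1}\ge\mathbb E\int(\alpha-\beta)\,\mathrm d\rho_m-\frac\gamma{2N}.$$

Furthermore, for $1\le m\le n$,
$$F_{mN}-F_{(m-1)N}=\frac1\lambda\log\int e^{\lambda N\alpha}\mathrm d\rho_m\ge N\int\alpha\,\mathrm d\rho_m .$$
Since $F_T\ge F_{nN}$ and $\Lambda^*\le nN\alpha^*+N$, we obtain
$$\Phi_\lambda(\pi)\ge N\sum_{m=1}^n\int(\alpha-\alpha^*)\,\mathrm d\rho_m-N .$$
By (3) and (12), the excess loss averaged over $U$ is at least $(n-1)\gamma/(2N)-N\ge cT$. This holds for every $\pi$. Averaging over $\Pi$ and then choosing $U$ proves (i).

*Proof of (ii).* We turn a mistake bound into a finite family of experts, as in [21]. Let $\varepsilon=(\log T/T)^{1/5}$ and $k=\lceil L/\varepsilon\rceil$. Let $\mathcal K$ be the closed convex set of tuples $(w_0,\dots,w_k)$ of points of the ball with $\sum_i|w_i-w_{i-1}|_2\le L$. For any $\mathbf f\in\mathcal F_L$, points equally spaced along $\mathbf f$ give $u\in\mathcal K$ with $\min_i|x-u_i|_2^2\le\ell(\mathbf f,x)+2\varepsilon$ for all $x$.

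An expert starts at $w=0$ and predicts the polygonal line through $w$. An *update of index $i$* after round $t$ replaces $w_i$ by $w_i+\frac\varepsilon2(x_t-w_i)$, and then projects $w$ onto $\mathcal K$. The expert is specified by its list of update rounds and indices.

Consider the expert that takes $u_i$ nearest to $x_t$ and updates that index exactly when $|x_t-w_i|_2^2>|x_t-u_i|_2^2+\varepsilon$. In that case $2\langle x_t-w_i,w_i-u_i\rangle<-\varepsilon$, so the update reduces $\sum_i|w_i-u_i|_2^2$ by at least $\varepsilon^2/4$. This sum starts at no more than $(k+1)/4$. There are thus at most $(k+1)/\varepsilon^2$ updates, and the loss of this expert is at most
$$\Lambda_T(\mathbf f)+3\varepsilon T+(k+1)/\varepsilon^2 .$$

The family of all experts with at most this many updates has log-cardinality at most $C\varepsilon^{-3}\log T$. Exponential weights over $P$ experts have regret at most $\sqrt{(T/2)\log P}$ [22, Theorem 2.2]. The total regret is therefore at most $CT^{4/5}(\log T)^{1/5}$. ∎

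## Bibliographie

[1] T. Hastie and W. Stuetzle (1989), *Principal curves*, Journal of the American Statistical Association, 84:502–516.

[2] B. Kégl, A. Krzyżak, T. Linder and K. Zeger (2000), *Learning and design of principal curves*, IEEE Transactions on Pattern Analysis and Machine Intelligence, 22:281–297.

[3] L. Li, B. Guedj and S. Loustau, *Courbes principales dans un contexte d'apprentissage en ligne*.

[4] J.-Y. Audibert (2009), *Fast learning rates in statistical inference through aggregation*, The Annals of Statistics, 37(4):1591–1646.

[5] B. Guedj and L. Li (2018), *Sequential learning of principal curves: summarizing data streams on the fly*, arXiv:1805.07418.

[6] E. Gofer and Y. Mansour (2016), *Lower bounds on individual sequence regret*, Machine Learning, 103.

[7] N. Gravin, Y. Peres and B. Sivan (2017), *Tight lower bounds for multiplicative weights algorithmic families*, ICALP.

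[8] R. Livni and S. Moran (2020), *A limitation of the PAC-Bayes framework*, NeurIPS.

[9] N. Cesa-Bianchi and G. Lugosi (1999), *On prediction of individual sequences*, The Annals of Statistics, 27(6).

[10] A. Rakhlin, K. Sridharan and A. Tewari (2015), *Online learning via sequential complexities*, Journal of Machine Learning Research, 16.

[11] P. Gaillard and S. Gerchinovitz (2015), *A chaining algorithm for online nonparametric regression*, COLT.

[12] N. Cesa-Bianchi, P. Gaillard, C. Gentile and S. Gerchinovitz (2017), *Algorithmic chaining and the role of partial feedback in online nonparametric learning*, COLT.

[13] A. R. Asadi and E. Abbe (2019), *Chaining meets chain rule: multilevel entropic regularization and training of neural nets*, arXiv:1906.11148.

[14] A. Kalai and S. Vempala (2005), *Efficient algorithms for online decision problems*, Journal of Computer and System Sciences, 71(3).

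[15] M. Hutter and J. Poland (2005), *Adaptive online prediction by following the perturbed leader*, Journal of Machine Learning Research, 6.

[16] A. S. Suggala and P. Netrapalli (2020), *Online non-convex learning: following the perturbed leader is optimal*, ALT.

[17] K. Mulmuley, U. Vazirani and V. Vazirani (1987), *Matching is as easy as matrix inversion*, Combinatorica, 7.

[18] N. S. Cardell (1997), *Variance components structures for the extreme-value and logistic distributions with application to models of heterogeneity*, Econometric Theory, 13.

[19] S. de Rooij, T. van Erven, P. Grünwald and W. Koolen (2014), *Follow the leader if you can, hedge if you must*, Journal of Machine Learning Research, 15.

[20] E. Meckes (2019), *The Random Matrix Theory of the Classical Compact Groups*, Cambridge University Press.

[21] S. Ben-David, D. Pál and S. Shalev-Shwartz (2009), *Agnostic online learning*, COLT.

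[22] N. Cesa-Bianchi and G. Lugosi (2006), *Prediction, Learning, and Games*, Cambridge University Press.
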